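# The Smoothest Boltzmann Generator Finds the Transition Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Straight lines in the latent space of a Boltzmann generator have been observed to produce plausible transition paths. Exact sampling does not explain this, and PathFlow enforces it through a loss built from forces. We prove that smoothness of the generator is enough. Among all flows that sample exactly, we minimize the mean squared Jacobian norm of the collective variables. For a landscape with two equally deep states at low temperature, a random latent segment between the states is then mapped to within $O(n^{-1/2})$ of the entire minimum free energy path, where $n$ is the number of degrees of freedom. Circular latent arcs fill the transition tube with the density of the reactive current. The minimum of the loss determines the transition rate up to an exponentially small relative error. The results hold for every sufficiently large $n$, with a threshold independent of the temperature.

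## 1 INTRODUCTION

A molecular system at equilibrium is described by its Boltzmann distribution. Its transitions between metastable states are described by a path, a tube of reactive flux around that path, and a rate. These are usually computed by methods quite different from those used for sampling.

A Boltzmann generator [Noé et al., 2019] is an invertible map from a Gaussian latent variable to an equilibrium configuration. Noé et al. observed that it can also send latent segments to low energy transition paths. The authors of PathFlow [2022] pointed out that no theory supports this observation. Indeed, composing a generator with a diffeomorphism that preserves the Boltzmann distribution moves its paths without changing the law of its samples. Their remedy is a second loss, built from mean forces, which pulls one chosen segment onto the *minimum free energy path* (MFEP). They leave the sampling of transition tubes as a future direction.

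We ask whether a property of the generator alone can force its latent lines to be physical. The property we study is smoothness. Let $X(z)$ be the collective variables (CVs) of the configuration generated from $z$. Among all exact generators, minimize

$$\mathcal E(X)=\mathbb E\|DX(z)\|^2 .$$

This loss contains no force, no end-point and no reference path. For two-state systems at low temperature, our contributions are the following.

- **Path.** Every near-minimizer maps most latent segments between the two states close to the whole MFEP. If its loss exceeds the minimum by at most $e^{h\beta}$, the path is asymptotically exact at all free energies above $h$.
- **Tube.** Above the same level, the images of circular latent arcs reproduce the flux density of transition path theory in total variation.
- **Rate.** The minimal loss is an explicit factor divided by the transition rate, up to an exponentially small relative error. In particular, it obeys an Eyring–Kramers law.

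The main difficulty is precision. The minimal loss has order $e^{\beta H}$, where $H$ is the barrier height, and its leading term comes from a small neighborhood of the saddle. To control the rest of the path we determine the minimum up to an additive error $e^{h\beta}$ with $h$ small.

## 2 RELATED LITERATURE

**Transition Path Finding.** The MFEP is due to Maragliano et al. [2006]. Transition path theory [E and Vanden-Eijnden, 2006] expresses rates and tubes through the committor. Berkowitz et al. [1983] select paths by maximal flux, and Bovier et al. [2004] give sharp asymptotics for the capacity. Recent work finds paths by running the string method on a trained diffusion model [Moreau et al., 2026]. There, as in PathFlow, the path is optimized explicitly.

**Regularity of Generators.** The closest results use Gaussian isoperimetry to show that generators of multimodal laws must have large derivatives [Tanielian et al., 2020, Salmona et al., 2022]. Salmona et al. also identify the smallest Lipschitz constant for one-dimensional targets. Our lower bound starts from the same inequality. These works do not identify the curves traced between modes. Rehman and Friesecke [2026] prove approximation theorems for Boltzmann generators and raise the question of which of the many transport maps to target. Jacobian regularization is used empirically to improve image generators [Karras et al., 2020].

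**Transport and Paths.** Gradient penalties on transport maps, and vortices of logarithmic cost, appear in De Pascale et al. [2016]. Our construction also borrows the decomposition of a current into paths [Berman and Konsowa, 1990, Smirnov, 1993], translated canonical paths [Holley et al., 1989], and the transport proof of the logarithmic Sobolev inequality [Cordero-Erausquin, 2002].

## 3 MODEL

Let $\pi_\beta$ be a Boltzmann distribution on $\mathbb R^n$, written in coordinates whose first $d\ge2$ entries are the CVs. The CVs have law

$$\mu(dx)=\rho(x)\,dx,\qquad \rho=Z^{-1}e^{-\beta U},$$

where $U$ is the free energy. Let $M(x)$ be their symmetric positive definite mobility matrix. We keep $U$ and $M$ fixed and let $\beta\to\infty$.

A vector $v$ at $x$ has squared norm $\|v\|^2=v^\top M(x)^{-1}v$, and lengths of curves refer to this norm. For a matrix we sum over columns. Euclidean norms are written $|\cdot|$. We write $\gamma_n$ for the standard Gaussian measure, $\varphi$ and $\Phi$ for the one-dimensional density and distribution function, and $I=\varphi\circ\Phi^{-1}$.

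**Assumption 3.1.**

1. $U$ and $M$ are smooth. Outside a compact set, $U=|x|^2/2$ and $M=\mathrm{Id}$.
2. $U$ is a Morse function with exactly two local minima $a,b$, and $U(a)=U(b)=0$. Among the other critical points there is a unique lowest one, $s$, with $U(s)=H$. It has index one, and the two trajectories of $\dot x=-M\nabla U$ leaving it end at $a$ and $b$.
3. Some $C^1$ diffeomorphism of the form $(x,v)\mapsto(x,Q(x,v))$ pushes $\mu\otimes\gamma_{n-d}$ to $\pi_\beta$.

Higher saddles and competing channels are allowed. Item 3 only says that the remaining coordinates can be generated conditionally on the CVs.

### 3.1 PATH, TUBE AND RATE

The MFEP $\Gamma$ is the closure of the two trajectories in item 2. The set $\{U<H\}$ has two components, the wells $\mathcal W_a$ and $\mathcal W_b$, whose closures meet only at $s$.

Let $A$ and $B$ be the closed Euclidean balls of small radius $r$ around $a$ and $b$. Put $Lf=\rho^{-1}\operatorname{div}(\rho M\nabla f)$. The committor $q$ equals $0$ on $A$ and $1$ on $B$, and is the bounded solution of $Lq=0$ elsewhere. It minimizes the Dirichlet integral under these boundary conditions. Define

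$$\mathrm{cap}=\int\|M\nabla q\|^2d\mu,\qquad J=\frac{\rho M\nabla q}{\mathrm{cap}},\qquad p=\mu(q\le\tfrac12).$$

The diffusion with generator $\beta^{-1}L$ makes $\mathrm{cap}/\beta$ transitions from $A$ to $B$ per unit time. Its normalized reactive current is $J$, which is divergence free outside $A\cup B$ and carries unit flux from $A$ to $B$ [E and Vanden-Eijnden, 2006].

### 3.2 SMOOTHNESS LOSS

An *exact flow* is a $C^1$ diffeomorphism $F$ of $\mathbb R^n$ that pushes $\gamma_n$ to $\pi_\beta$. Let $X$ denote its first $d$ coordinates, and set

$$\mathcal E(X)=\int\|DX\|^2d\gamma_n,\qquad \mathcal E^*=\inf_{F\text{ exact}}\mathcal E(X).$$

*Remark 3.2.* For the minimum energy path of a potential $V$, take $U=V$ and $M=\mathrm{Id}$, and let the other $n-d$ coordinates be the auxiliary Gaussian variables of an augmented flow [Huang et al., 2020]. If the wells have unequal depths, one can replace $U$ on the deeper well by $f(U)$, where $f'>0$ and $f(u)=u$ near $H$. This equalizes the depths without changing $\Gamma$, and the results apply to generators of the biased law.

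## 4 GUARANTEES FOR THE SMOOTHEST GENERATOR

### 4.1 A LOWER BOUND AT EVERY TEMPERATURE

Let $\kappa$ be the Lipschitz constant of $I$ on $[\mu(A),1-\mu(B)]$, and put

$$\bar t=\frac1{\mathrm{cap}}\int\min(q,1-q)\,d\mu .$$

**Proposition 4.1.** *Let $X:\mathbb R^n\to\mathbb R^d$ be any $C^1$ map that pushes $\gamma_n$ to $\mu$ and has finite loss. There is a unit vector field $\mathbf e$ on the latent space such that*

$$\mathcal D(X):=\mathbb E\Big\|DX-I(p)\frac{J}{\rho}(X)\,\mathbf e^\top\Big\|^2\le\mathcal E(X)-\frac{I(p)^2}{\mathrm{cap}}+\kappa\bar t.\tag{1}$$

*Proof.* Let $\mathbf e$ be the direction of $\nabla(q\circ X)$, chosen arbitrarily where this gradient vanishes. Expanding the square gives

$$\mathcal D(X)=\mathcal E(X)-\frac{2I(p)}{\mathrm{cap}}\,\mathbb E|\nabla(q\circ X)|+\frac{I(p)^2}{\mathrm{cap}}.$$

A set of Gaussian measure $u$ has Gaussian perimeter at least $I(u)$ [Borell, 1975]. By the coarea formula,

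$$\mathbb E|\nabla(q\circ X)|\ge\int_0^1I(\mu(q\le u))\,du\ge I(p)-\kappa\int_0^1|\mu(q\le u)-p|\,du.$$

The last integral equals $\bar t\,\mathrm{cap}$, and $2I(p)\le1$. □

Thus a generator whose loss is close to $I(p)^2/\mathrm{cap}$ has a Jacobian that is nearly of rank one and points along the reactive current. It remains to show that exact flows come this close.

### 4.2 TRANSITION RATE

**Theorem 4.2.** *Under Assumption 3.1 there are constants $C,r_0>0$, depending only on $U$ and $M$, with the following property. If $0<r\le r_0$ and $n\ge C/r^2$, then for all sufficiently large $\beta$,*

$$\Big|\mathcal E^*-\frac{I(p)^2}{\mathrm{cap}}\Big|\le e^{Cr^2\beta},\qquad\text{while}\qquad\frac{I(p)^2}{\mathrm{cap}}=e^{\beta H+o(\beta)}.\tag{2}$$

The proof is in Appendix B. One latent coordinate serves as a clock along a streamline of $J$, and other coordinates select the streamline from a finite random sample. The sample needs $e^{O(\beta)}$ members, but a grid in $k$ dimensions holds them with only $e^{O(\beta/k)}$ cells per axis. This makes switching between streamlines cheap.

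For $M=\mathrm{Id}$, write $D_x=|\det\nabla^2U(x)|^{1/2}$, and let $-\lambda$ be the negative Hessian eigenvalue at $s$. Inserting the capacity asymptotics of Bovier et al. [2004] into Eq. (2) gives

$$\mathcal E^*=(1+o(1))\;I\Big(\frac{D_b}{D_a+D_b}\Big)^2\;\frac{2\pi D_s}{\beta\lambda}\Big(\frac1{D_a}+\frac1{D_b}\Big)e^{\beta H}.$$

### 4.3 TRANSITION PATH AND TUBE

**Theorem 4.3.** *Under Assumption 3.1 there are constants $C,c>0$, depending only on $U$ and $M$, with the following property. Fix $0<h\le H$ and $n\ge C/h$, and put $r=c\sqrt h$. For each $\beta$ take any exact flow with*

$$\mathcal E(X)\le\mathcal E^*+e^{h\beta}.$$

*Let $z,z'$ be independent with law $\gamma_n$, and let $\varepsilon>0$. As $\beta\to\infty$:*

1. *With probability tending to one, the image $X([z,z'])$ of the latent segment lies in*
$$\{\operatorname{dist}(\cdot,\Gamma)<\varepsilon\}\cup\{U<h+\varepsilon\}.$$
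2. *Conditionally on $X(z)\in\mathcal W_a$ and $X(z')\in\mathcal W_b$, the Hausdorff distance between $X([z,z'])$ and $\Gamma$ is at most $C\sqrt h$ with probability tending to one.*
3. *Let $\mathcal L(S)$ be the expected length inside $S$ of the curve $X(z\cos t+z'\sin t)$, $0\le t\le\pi/2$. Uniformly over Borel sets $S\subset\{U\ge h+\varepsilon\}$,*
$$\Big|\mathcal L(S)-\sqrt{\tfrac\pi2}\,I(p)\int_S\|J\|\,dx\Big|\le e^{-\varepsilon\beta/2+o(\beta)}.$$

The proof is in Appendix C. Taking $h=C/n$ gives the accuracy $O(n^{-1/2})$. In item 3 the set $S$ may depend on $\beta$, so the statement resolves the cross-section of the tube as it shrinks.

## 5 CONCLUSION AND PERSPECTIVE

Exact sampling and minimal Jacobian norm together determine the transition path, the transition tube and the rate. This gives a sufficient condition for the behavior reported by Noé et al. [2019].

The theorems concern near-minimizers over all exact flows. They do not assert that a given architecture or optimizer reaches one. They also require many more latent variables than CVs. Proposition 4.1 holds for $n=d$, but we have not proved the matching upper bound there. Landscapes with more than two minima also remain open.

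## A ESTIMATES ON THE COMMITTOR

Constants $C,c>0$ depend only on $U$ and $M$ and may change between lines. Terms $o(\beta)$ may depend on all fixed parameters. By Laplace's method, $Z=e^{o(\beta)}$, and $\mu(A)$ and $\mu(B)$ have positive limits. Hence $\kappa$ is bounded and $p$ stays away from $0$ and $1$.

Schauder estimates on balls of radius $1/\beta$ apply up to $\partial A\cup\partial B$. They show that derivatives of $q$ of order $l$ are $O(\beta^l)$ on bounded subsets of $(A\cup B)^c$.

The next estimates are of a classical kind. We include proofs that allow a variable $M$.

**Lemma A.1.**

1. *$\mathrm{cap}=e^{-\beta H+o(\beta)}$.*
2. *Uniformly, $\rho q\le e^{-\beta H+o(\beta)}$ outside $\mathcal W_b$, and $\rho(1-q)\le e^{-\beta H+o(\beta)}$ outside $\mathcal W_a$. Consequently $\bar t\le e^{o(\beta)}$.*
3. *$\|J\|\le e^{o(\beta)}$ on bounded sets, and $\int\|J\|\,dx\le e^{o(\beta)}$.*
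4. *If $S$ is a fixed closed set disjoint from $\Gamma$, then $\int_S\|J\|\,dx$ is exponentially small in $\beta$.*

*Proof.* Fix a small $\delta>0$.

(1) For the upper bound, use the test function equal to $(U-H+\delta)_+/\delta$ on $\mathcal W_a$ and to $1$ elsewhere. For the lower bound, take a polygonal path from $a$ to $b$ whose small translates lie in $\{U<H+\delta\}$. Along each translate $q$ goes from $0$ to $1$, so the integral of $|\nabla q|^2$ is bounded below. Average over the translates.

(2) On $(\mathcal W_a\cap\{U<H-\delta\})\setminus A$, the gradient of $U$ is bounded away from zero. There $f=e^{(1-\delta)\beta(U-H+\delta)}$ satisfies

$$Lf=(1-\delta)\beta f\,\big[\operatorname{div}(M\nabla U)-\delta\beta\|M\nabla U\|^2\big]<0$$

for large $\beta$. The maximum principle gives $q\le f$, hence $\rho q\le Z^{-1}e^{-(1-\delta)(H-\delta)\beta}$. At all other points outside $\mathcal W_b$, either $q=0$ or $U\ge H-\delta$. The bound for $1-q$ is symmetric. For $\bar t$, integrate over a large ball and use the Gaussian tail outside it.

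(3) Consider the ball of radius $1/\beta$ around $x$. For $x$ in a bounded set, $\rho$ varies on this ball by a bounded factor. If the ball misses $\mathcal W_b$, the Schauder estimate bounds $|\nabla q(x)|$ by $O(\beta)$ times the supremum of $q$ on the ball, and item 2 applies. If it misses $\mathcal W_a$, use $1-q$. Otherwise it contains a point with $U\ge H$, and $|\nabla q|=O(\beta)$ suffices. The tail is controlled by Cauchy–Schwarz:

$$\int_{|x|>R}\|J\|\,dx\le\big(\mu(|x|>R)/\mathrm{cap}\big)^{1/2}.\tag{3}$$

(4) By Eq. (3) and compactness, it suffices to treat a neighborhood of each $x_0\notin\Gamma$. The case $U(x_0)>H$ is immediate. By symmetry, let $x_0\in\overline{\mathcal W_a}$. Outside $A\cup B$, the function $u=\rho q$ solves

$$\beta^{-1}\operatorname{div}(M\nabla u)+M\nabla U\cdot\nabla u+\operatorname{div}(M\nabla U)\,u=0.$$

Let $Y$ be the diffusion generated by the first two terms, stopped on $A\cup\overline{\mathcal W_b}$. The Feynman–Kac formula gives $u(x)\le e^{Ct}\,\mathbb E_xu(Y_t)$.

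Since $x_0\notin\Gamma$, its trajectory under $\dot x=M\nabla U$ does not converge to a critical point of height at most $H$. It therefore reaches a level $H+2\delta'$, with $\delta'>0$, at some finite time $t$, and it avoids $\overline{\mathcal W_b}$. Start $Y$ near $x_0$. By Gronwall's inequality and the exponential martingale inequality, except with exponentially small probability, $Y$ either stops on $A$ or ends above the level $H+\delta'$. On the exceptional event use item 2. Thus $e^{\beta H}u$ is exponentially small near $x_0$. The gradient estimate from (3) finishes the proof. □

## B PROOF OF THEOREM 4.2

The lower bound follows from Proposition 4.1 and Lemma A.1. For the upper bound we use three published results.

- **Contraction** [Caffarelli, 2000]. Let $e^{-V_0}$ be a probability density on $\mathbb R^d$ with $\nabla^2V_0\le\lambda^2\mathrm{Id}$. Let $e^{-V_1}$ be one on a convex set with $\nabla^2V_1\ge\mathrm{Id}$. The Brenier map from the first to the second is $\lambda$-Lipschitz.
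- **Regularity** [Cordero-Erausquin and Figalli, 2019]. The Brenier map between smooth positive probability densities on $\mathbb R^d$ is a smooth diffeomorphism.
- **Near-critical values** [Yomdin, 1983]. If $l\ge2$, $\|f\|_{C^l}\le K$ on a fixed ball in $\mathbb R^d$, and $0<\lambda\le K$, then $f(\{|\nabla f|\le\lambda\})$ has Lebesgue measure at most $C_l\lambda(K/\lambda)^{(d-1)/(l-1)}$. The constant depends on $l$, $d$ and the ball.

We write $f\lesssim g$ if $f\le e^{Cr^2\beta}g$ for all large $\beta$. This notation absorbs every factor $e^{o(\beta)}$. Let $\Omega=\{|x|\le R\}$, where the large constant $R$ is fixed at the end.

### B.1 FROM AN APPROXIMATE GENERATOR TO AN EXACT FLOW

**Lemma B.1.** *For every $C_1$ there is $C_2$ such that the following holds for large $\beta$. Let $G:\mathbb R^{n-d}\to\mathbb R^d$ be smooth and bounded, with bounded derivatives of all orders. Suppose that, under $\gamma_{n-d}$,*

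$$\mathbb E\big[e^{\beta|G|^2/8}\|DG\|^2\big]\le e^{C_1\beta},\qquad W_2(\operatorname{law}G,\mu)\le e^{-C_2\beta},\tag{4}$$

*where $W_2$ is the Wasserstein distance. Then some exact flow satisfies $\mathcal E(X)\le\mathcal E(G)+1$.*

*Proof.* **Gaussian coordinates.** Let $\mathcal F_i$ be the conditional distribution function of $x_i$ given $x_{<i}$ under $\mu$. The triangular map $K$ with $K_i=\Phi^{-1}(\mathcal F_i)$ pushes $\mu$ to $\gamma_d$. We claim that

$$|K(x)|^2\le2\beta|x|^2+C\beta,\qquad |DK|+|D(K^{-1})|+|D^2(K^{-1})|\le e^{C\beta}.\tag{5}$$

The density of $\mu$ relative to $N(0,\beta^{-1}\mathrm{Id})$ is constant outside a fixed cube. This density, its reciprocal and its first two derivatives are at most $e^{C\beta}$. Hence both $\mathcal F_i/\Phi(\sqrt\beta x_i)$ and $(1-\mathcal F_i)/\Phi(-\sqrt\beta x_i)$ lie in $[e^{-C\beta},e^{C\beta}]$. This gives $|K_i-\sqrt\beta x_i|\le C\sqrt\beta$.

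For bounded $x_i$, direct differentiation bounds $1/\partial_iK_i$ and the first two derivatives of $K_i$ by $e^{C\beta}$. For large negative $x_i$, the first ratio does not depend on $x_i$, so

$$\log\Phi(K_i)=\log\Phi(\sqrt\beta x_i)+c_i(x_{<i}).$$

Differentiating gives the same bounds, because $(\log\Phi)'(u)\asymp1+|u|$ and $|(\log\Phi)''(u)|\le1$ for $u\le0$. Large positive $x_i$ is symmetric. Since $DK$ is triangular, Eq. (5) follows.

**The flow.** For independent standard Gaussians $z\in\mathbb R^{n-d}$ and $\xi\in\mathbb R^d$, put

$$g=K(G(z)),\qquad\zeta=\sqrt{1-\sigma^2}\,g+\sigma\xi,$$

where $\sigma$ is small. Let $\nu=f\,dx$ be the law of $\zeta$, and let $T$ be the Brenier map from $\nu$ to $\gamma_d$. Then $X=K^{-1}(T(\zeta))$ has law exactly $\mu$, and $(z,\xi)\mapsto(X,z)$ is a smooth diffeomorphism.

Given $X=x$, the density of $z$ relative to $\gamma_{n-d}$ is smooth and positive, with derivatives bounded locally uniformly in $x$. Its triangular map to $\gamma_{n-d}$ is therefore smooth in $(x,z)$. Applying this map and then Assumption 3.1(3) gives an exact flow with CVs $X$.

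**The correction is small.** Let $\alpha=W_2(\operatorname{law}g,\gamma_d)\le e^{(C-C_2)\beta}$. The passage from $g$ to $\zeta$ preserves $\gamma_d$. By coupling, $W_2(\nu,\gamma_d)\le\alpha$ and $\|\nu-\gamma_d\|_{TV}\le\alpha/\sigma$.

As a Gaussian mixture, $f$ satisfies $-\nabla^2\log f\le\sigma^{-2}\mathrm{Id}$ and $\int|\nabla\log f|^2d\nu\le d\sigma^{-2}$. The contraction theorem gives $0<DT\le\sigma^{-1}\mathrm{Id}$. Integration by parts gives

$$\int\operatorname{tr}(DT-\mathrm{Id})\,d\nu=-\int(T(x)-x)\cdot\nabla\log f\,d\nu\le\sqrt d\,\alpha/\sigma.$$

The change of variables formula and the nonnegativity of relative entropy give

$$\int\log\det DT\,d\nu\ge\frac12\int|x|^2\,d(\gamma_d-\nu)\ge-C\alpha.$$

For $0<\lambda\le1/\sigma$ we have $(\lambda-1)^2\le2\sigma^{-1}(\lambda-1-\log\lambda)$. Applying this to the eigenvalues of $DT$ yields $\int|DT-\mathrm{Id}|^2d\nu\le C\sigma^{-2}\alpha$.

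Set $\chi(x)=|DT(x)-\mathrm{Id}|^2+\min(1,|T(x)-x|^2)$. Then $\chi\le C\sigma^{-2}$, so the total variation bound gives $\int\chi\,d\gamma_d\le C\sigma^{-3}\alpha$. Given $z$, the density of $\zeta$ relative to $\gamma_d$ is at most $\sigma^{-d}e^{|g|^2/2}$. Therefore

$$\mathbb E_\xi\chi(\zeta)\le C\sigma^{-d-3}\min\big(1,\alpha e^{|g|^2/2}\big)\le C\sigma^{-d-3}\alpha^{1/8}e^{|g|^2/16}.$$

Let $\Delta=|DT(\zeta)-\mathrm{Id}|+\min(1,|T(\zeta)-g|)$. If $\alpha\le\sigma^{8(d+5)}$, it follows that $\mathbb E_\xi\Delta^2\le C\sigma^2e^{|g|^2/16}$.

**The loss.** The chain rule, Eq. (5) and the smoothness of $M$ give

$$\|D_zX\|\le(1+e^{C\beta}\Delta)\|DG\|,\qquad\|D_\xi X\|\le e^{C\beta}\sigma|DT(\zeta)|.$$

Since $|g|^2/16\le\beta|G|^2/8+C\beta$, we obtain

$$\mathcal E(X)\le\mathcal E(G)+\sigma e^{(C+C_1)\beta}+\sigma^2e^{C\beta}.$$

Take $\sigma=e^{-(C+C_1+1)\beta}$, and then take $C_2$ so large that $\alpha\le\sigma^{8(d+5)}$. □

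### B.2 RANDOM STREAMLINES AND TOURS

A random curve $\omega$ has *occupation density* $j$ if $\mathbb E\int f(\omega(\ell))\,d\ell=\int fj\,dx$ for all Borel $f\ge0$. We choose Borel versions of densities that obey the stated bounds everywhere.

**Lemma B.2.** *For large $R$ there is a random streamline of $J$ from $\partial A$ to $\partial B$ that lies in $\Omega$ and has length at most a deterministic $e^{o(\beta)}$. Its end-points have surface densities at most $e^{o(\beta)}$. At unit speed, its occupation density satisfies*

$$j_0\le(1+e^{-2H\beta})\,\|J\|\,\mathbf 1_{\Omega\setminus(A\cup B)}.$$

*Proof.* Start on $\partial A$ with the flux distribution of $J$, and follow $\dot x=J$. The flow preserves volume, and $q$ increases along it. Thus flux measure times flow time is carried injectively to Lebesgue measure on the region swept out. In particular, the expected length in a set $S$ is at most $\int_S\|J\|$, and the flow time spent in $\Omega$ is almost surely finite.

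Let $S=\{|x|>R-1\}\cup\{|\nabla q|\le e^{-5H\beta}\}$. By Eq. (3) and Lemma A.1, $\int_S\|J\|\le2e^{-3H\beta}$ for large $R$. Condition on the event that the length in $S$ is less than $1$. This event has probability at least $1-2e^{-3H\beta}$. On it the streamline stays in $\Omega$, so it ends on $\partial B$. The density bounds follow from conservation of flux and Lemma A.1(3).

It remains to bound the length outside $S$. Extend $q$ from $\Omega\setminus(A\cup B)$ to $\Omega$ with $C^l$ norm $O(\beta^l)$. Since $q$ increases along the streamline, its length in $\{\lambda/2<|\nabla q|\le\lambda\}$ is at most $C/\lambda$ times the measure of $q(\{|\nabla q|\le\lambda\})$. By Yomdin's bound this is

$$O\big((\beta^le^{5H\beta})^{(d-1)/(l-1)}\big).$$

There are $O(\beta)$ dyadic values of $\lambda$ to consider, and $l$ is arbitrary. □

Streamlines alone do not visit all regions often enough, so we add an excursion. Put

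$$m=\mu((A\cup B)^c),\qquad\rho'=\begin{cases}m\rho&\text{on }A\cup B,\\ \rho&\text{elsewhere.}\end{cases}$$

Then $e^{-Cr^2\beta}\le m\le e^{-cr^2\beta}$ and $m\le\int\rho'\le2m$. Also $1\lesssim\rho'$ on $A\cup B$.

Let $\mu_A$ and $\mu_B$ be $\mu$ conditioned on $A$ and $B$. For small $r$ and large $\beta$, the contraction theorem gives $1$-Lipschitz maps $S_A$ and $S_B$ pushing $\gamma_d$ to these measures.

**Lemma B.3.** *There are a number $\Lambda=e^{o(\beta)}$ and a random curve $\omega$ in $\{|x|\le R+1\}$, called a tour, with the following properties.*

1. *It has $\|\dot\omega\|\le1$ and a parameter interval of length at most $\Lambda-\pi$. It runs from $S_A(w')$ to $S_B(w')$, where $w'\sim\gamma_d$.*
2. *It contains the streamline of Lemma B.2 at unit speed, and $\omega(0)$ is the point of that streamline where $q=1/2$.*
3. *Its occupation density is $j=j_0+j_1$, where $\rho'\mathbf 1_\Omega/(2m)\le j_1\lesssim\rho'$.*
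4. *Except with probability $\lesssim e^{-\beta H}$, the number $q(\omega(\ell))-1/2$ has the sign of $\ell$ for all $\ell$.*

*Proof.* The points whose descent trajectory converges to $a$ or $b$ are dense, since the other stable manifolds have measure zero. Hence every $x$ can be joined to $a$ or $b$ by a polygonal path in $\{U<U(x)+r^2\}$.

Choose $\delta\le r/2$ so that $U$ varies by at most $r^2$ over distance $\delta$ in $\{|x|\le R+1\}$. Partition $\Omega$ into finitely many sets of diameter at most $\delta$. In the $i$-th set fix a point $x_i$ and such a path $c_i$. These choices do not depend on $\beta$.

Draw the streamline, $w'$, and a point $Y$ with density proportional to $\rho'$, independently. If $Y$ lies in the $i$-th set, its route is the translate $c_i+Y-x_i$. This route ends in $A$ or $B$. Continue it by a segment to the corresponding hub, $S_A(w')$ or $S_B(w')$. The *excursion* leaves that hub, follows the route backwards to $Y$, rests there for one unit of parameter, and returns. If $Y\notin\Omega$, there is no excursion.

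Extend each end of the streamline radially into its ball, to an independent uniform radius in $[r/2,r]$. Then join it to the hub by a segment. The tour is this curve with the excursion inserted at the appropriate end. Run the translated and radial pieces at a fixed small Euclidean speed, and parametrize the segments to the hubs by $[0,1]$. Items 1 and 2 follow.

The rest at $Y$ gives the lower bound on $j_1$. On a translated route, $U\le U(Y)+3r^2$. For fixed $i$ and a fixed point of $c_i$, the corresponding position therefore has subprobability density at most $e^{3r^2\beta}\rho/m\lesssim\rho'$.

The radial pieces and their inner end-points have densities at most $e^{o(\beta)}$. Each segment to a hub joins independent points of one ball with densities $\lesssim1$. Any fixed convex combination of them has density $\lesssim1$, because one of its two weights is at least $1/2$. This proves item 3.

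Finally, $\mathbb P(U(Y)\ge H-4r^2)\lesssim e^{-\beta H}$. Outside this event the excursion stays below $H-r^2$ in the well of its hub. Item 4 now follows from Lemma A.1(2). □

### B.3 THE APPROXIMATE GENERATOR

**Step 1: a clock for each tour.** Put $k=n-2d-1$ and $\Theta=2(k+1)m$. Then $\Theta\Lambda\to0$ and $1/\Theta\lesssim1$.

Let $\eta\in(0,1)$ be random with $\mathbb P(\eta>u)=(1-u)^k$. It will be the rescaled distance to the boundary of a latent cell. The function

$$\psi(\theta)=\mathbb E\min(\theta,\Theta\eta)$$

is a concave increasing bijection from $[0,\Theta]$ to $[0,2m]$. It satisfies $\theta/(k+1)\le\psi(\theta)\le\theta$. Define the *slowness* $\theta(x)$ by

$$\psi(\theta(x))=\min\big(2m,\rho'(x)/j(x)\big).$$

Lemmas B.2 and B.3 give

$$\theta j\le(k+1)\rho',\qquad\frac1\theta\le\frac{j_0}\rho+e^{Cr^2\beta}\lesssim e^{\beta H}.\tag{6}$$

Given $w\in\mathbb R^d$, prepend to the tour the *cap* $S_A(w\cos u+w'\sin u)$, $0\le u\le\pi/2$. Append the reversed cap built with $S_B$. The caps have speed at most $C(|w|+|w'|)$. Extend the curve by constants and call it $\omega_w$. Use slowness $\Theta$ on the added parts.

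Define $P_\omega(t,\eta,w)$ for $0<t<1$ by

$$\tau_\eta(\ell)=\int_0^\ell\min(\theta,\Theta\eta)\,d\ell',\qquad P_\omega\big(p'+\tau_\eta(\ell),\eta,w\big)=\omega_w(\ell).$$

Here $p'=t_-+(1-m)\mu(A)$, where $t_-$ is the mean clock time that the uncapped tour spends at $\ell<0$. The clock does not depend on $w$. The capped tour takes time at most $\Theta\Lambda\eta$, so it fits inside $(0,1)$.

**Step 2: the law.** Take $t$ uniform on $(0,1)$ and $w\sim\gamma_d$, with $t,\eta,w,\omega$ independent. The uncapped tour contributes the density $\psi(\theta)j$ to the law of $P_\omega$. This density is at most $\rho'$, and equals $\rho'$ on $\Omega$.

Each point of the first cap has law $\mu_A$, and the duration of that cap depends only on $\eta$. The duration of the initial constant part is independent of $w$. These two parts therefore contribute $(p'-t_-)\mu_A=(1-m)\mu(A)\mu_A$. In the same way, all remaining mass is a multiple of $\mu_B$. Comparing with

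$$\mu=\rho'dx+(1-m)\mu(A)\mu_A+(1-m)\mu(B)\mu_B,$$

we obtain

$$\|\operatorname{law}P_\omega-\mu\|_{TV}\le2\mu(\Omega^c),\qquad|p-p'|\lesssim e^{-\beta H}.\tag{7}$$

The second bound follows from the first and Lemma B.3(4), since $\mathbb P(t\le p')=p'$.

**Step 3: the energy.** Put $N=\lceil e^{r^2\beta}\rceil$ and $\eta_0=e^{-\beta R^2/2}\le e^{-\beta H}$. We claim that

$$\mathbb E\Big[\mathbf 1_{\eta>\eta_0}\big(I(t)^2\|\partial_tP_\omega\|^2+N^2\|\partial_\eta P_\omega\|^2\big)\Big]\le\frac{I(p)^2}{\mathrm{cap}}+e^{Cr^2\beta}.\tag{8}$$

For $\eta\ge\eta_0$ the change of variables $(\ell,\eta)\mapsto(t,\eta)$ is locally bi-Lipschitz. The left side of Eq. (8) is thus

$$\mathbb E\,\mathbf 1_{\eta>\eta_0}\int\|\dot\omega_w\|^2\,\frac{I(p'+\tau_\eta)^2+N^2(\partial_\eta\tau_\eta)^2}{\min(\theta,\Theta\eta)}\,d\ell .$$

On the capped tour, $|\tau_\eta|$ and $|\partial_\eta\tau_\eta|$ are at most $\Theta\Lambda\le1$. Bound the reciprocal of the denominator by $1/\theta+1/(\Theta\eta)$. The second summand and the caps together contribute at most

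$$CN^2\Lambda\,\Theta^{-1}k\log(1/\eta_0)\lesssim1.$$

For the first summand, note that $I^2$ is $1$-Lipschitz and that $|\tau_\eta|$ increases with $\eta$. The density of $\eta$ is at most $k$. Hence

$$I(p'+\tau_\eta)^2\le I(p')^2+|\tau_1|,\qquad\mathbb E_\eta(\partial_\eta\tau_\eta)^2\le k\int_0^1|\partial_\eta\tau_\eta|\,d\eta=k|\tau_1|.$$

It remains to bound the following integrals over the uncapped tour:

$$I(p')^2\,\mathbb E\int\frac{d\ell}\theta+(1+kN^2)\,\mathbb E\int|\tau_1|\frac{d\ell}\theta.\tag{9}$$

By Eq. (6), replacing $1/\theta$ by $j_0/\rho$ costs an error $\lesssim\int j\lesssim1$. Discarding everything except the streamline then costs $\lesssim\int j_1j_0/\rho\lesssim1$. On the streamline $dq=\|M\nabla q\|\,d\ell$, so

$$\frac{j_0}\rho\,d\ell\le(1+e^{-2H\beta})\frac{dq}{\mathrm{cap}}.$$

The first term of Eq. (9) is therefore at most $I(p')^2/\mathrm{cap}+e^{Cr^2\beta}$.

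At the point of the streamline where $q=u$, Eq. (6) gives

$$\mathbb E|\tau_1|=\int_{\{q\text{ between }u\text{ and }1/2\}}\theta j_0\,dx\le(k+1)\,\mu(q\text{ between }u\text{ and }\tfrac12).$$

Integrating against $du/\mathrm{cap}$ gives at most $(k+1)\bar t$. So the second term of Eq. (9) is $\lesssim1$. Finally, Eq. (7) allows us to replace $p'$ by $p$. This proves Eq. (8).

**Step 4: gluing the tours.** The latent variable is $(z_0,y,w)\in\mathbb R\times\mathbb R^k\times\mathbb R^d$. Put $t=\Phi(z_0)$, so that $dt/dz_0=I(t)$.

Divide $(0,1)^k$ into $N^k$ equal cubes, called cells, and give each cell an independent tour. Let $\omega$ be the tour of the cell containing $(\Phi(y_1),\dots,\Phi(y_k))$. Let $\eta$ be $2N$ times the distance from this point to the boundary of its cell. Then $\eta$ has the law used above, is independent of the cell, and satisfies $|\nabla_y\eta|\le N$.

Let $P_*(t,w)$ move linearly from $S_A(w)$ to $S_B(w)$ during $|t-p'|\le\eta_0$, and be constant before and after. Define

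$$G=\begin{cases}P_\omega(t,\eta,w),&\eta\ge\eta_0,\\[2pt] \dfrac\eta{\eta_0}P_\omega(t,\eta_0,w)+\Big(1-\dfrac\eta{\eta_0}\Big)P_*(t,w),&\eta<\eta_0.\end{cases}$$

On cell boundaries $G=P_*$. Hence $G$ is locally Lipschitz, with a derivative of at most linear growth. It satisfies $|G|\le R+1$ and $\|D_wG\|\le C$.

The region $\eta<\eta_0$ has probability at most $k\eta_0$. There, Eq. (6) gives

$$\int_0^1\|\partial_tG\|^2dt\lesssim\frac{1+|w|^2+|w'|^2}{\eta_0}.$$

The two curves being interpolated agree for $|t-p'|\ge\eta_0$, so also $\int_0^1\|\partial_\eta G\|^2dt\le CR^2/\eta_0$. This region therefore contributes $\lesssim1$ to the mean loss. Writing $\mathbf E$ for expectation over the tours, Eq. (8) yields

$$\mathbf E\,\mathcal E(G)\le\frac{I(p)^2}{\mathrm{cap}}+e^{Cr^2\beta}.\tag{10}$$

**Step 5: choosing the tours.** We check the two conditions in Eq. (4).

By the pointwise bound in Eq. (6), for small $r$ the conditional mean of $\|DG\|^2$ in a cell is at most $e^{(H+1)\beta}(1+|w'|^2)$. In that cell, $G$ takes values in the convex hull of its tour and $A\cup B$. Since $j\le e^{(H+1)\beta}\rho$, integration along the tour gives

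$$\mathbb E\max_\ell e^{\beta|\omega(\ell)|^2/4}\le e^{C\beta}+C\int\beta|x|e^{\beta|x|^2/4}j\,dx\le e^{C\beta}.$$

By Cauchy–Schwarz there is $C_0$, independent of $R$, $r$ and $n$, such that

$$\mathbf E\,\mathbb E\big[e^{\beta|G|^2/8}\|DG\|^2\big]\le e^{C_0\beta}.\tag{11}$$

The law of $G$ is the average of $N^k$ independent and identically distributed random probability measures. Call its expectation $\bar\mu$. By Eq. (7), $\|\bar\mu-\mu\|_{TV}\le2\mu(\Omega^c)+2k\eta_0$. Hence

$$W_2(\bar\mu,\mu)^2\le2\int|x|^2d|\bar\mu-\mu|\le e^{-\beta R^2/2+o(\beta)}.$$

Partition CV space into cubes of side $\delta$. The mass that $\operatorname{law}G$ gives to each cube has standard deviation at most $N^{-k/2}$. Coupling within cubes as far as possible gives

$$\mathbf E\,W_2(\operatorname{law}G,\bar\mu)^2=O\big(\delta^2+\delta^{-d}N^{-k/2}\big).$$

With $\delta^{d+2}=N^{-k/2}$ we conclude that

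$$\mathbf E\,W_2(\operatorname{law}G,\mu)^2\le e^{o(\beta)}\big(e^{-\beta R^2/2}+e^{-\beta kr^2/(d+2)}\big).\tag{12}$$

Now fix the constants in order. Let $C_1=C_0+3H+1$, and take $C_2$ from Lemma B.1. Choose $R$ large, with $R^2/2\ge2C_2+3H+1$, and then choose $r_0$ small. Require $kr^2/(d+2)\ge2C_2+3H+1$, which holds when $n\ge C/r^2$.

By Markov's inequality and Eqs. (11) and (12), both inequalities in Eq. (4) hold strictly, except with probability $2e^{-3H\beta}$. Since $\mathcal E(G)\ge0$, the event $\mathcal E(G)\le\mathbf E\,\mathcal E(G)+1$ has probability at least

$$\frac1{\mathbf E\,\mathcal E(G)+1}\ge e^{-2H\beta}.$$

Some choice of tours therefore satisfies all three conditions.

Convolve the resulting $G$ with a narrow, compactly supported mollifier. This makes all derivatives bounded and changes the three quantities arbitrarily little. Lemma B.1 and Eq. (10) give $\mathcal E^*\le I(p)^2/\mathrm{cap}+e^{Cr^2\beta}$. □

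## C PROOF OF THEOREM 4.3

Choose $c$ so that $r=c\sqrt h\le r_0$ and the error in Eq. (2) is at most $e^{h\beta}$. The condition on $n$ then takes the form $n\ge C/h$. Proposition 4.1, Theorem 4.2 and Lemma A.1 give, for large $\beta$,

$$\mathcal D(X)\le3e^{h\beta}.\tag{13}$$

**Item 1.** Let $S=\{\operatorname{dist}(\cdot,\Gamma)\ge\varepsilon/2\}\cap\{U\ge h+\varepsilon/2\}$. By the definition of $\mathcal D$ and Cauchy–Schwarz,

$$\mathbb E\big[\|DX\|\mathbf 1_{X\in S}\big]\le I(p)\int_S\|J\|\,dx+\sqrt{\mathcal D(X)\,\mu(S)}.\tag{14}$$

Both terms are exponentially small, by Lemma A.1(4) and Eq. (13).

The point $(1-t)z+tz'$ is Gaussian with variance between $1/2$ and $1$. Its density relative to $\gamma_n$ is thus at most $2^{n/2}$. On the event $|z-z'|\le\beta$, the expected length of the image curve inside $S$ is at most $2^{n/2}\beta$ times the left side of Eq. (14). This length therefore tends to zero in probability.

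The curve starts outside $S$ with probability tending to one. To leave the set in item 1, it must then cover a fixed positive length inside $S$. This proves item 1.

**Item 2.** The conditioning event has probability bounded away from zero. So, with conditional probability tending to one, item 1 holds and the end-points are as close to $a$ and $b$ as we wish. Take $\varepsilon\le\min(h,\sqrt h)$. The set $\{U<2h\}$ lies within $C\sqrt h$ of $\{a,b\}$. Hence the curve lies within $C\sqrt h$ of $\Gamma$.

Conversely, let $x\in\Gamma\cap\overline{\mathcal W_a}$ have $U(x)\ge2h$. The curve starts near $a$ and leaves $\mathcal W_a$, so it contains a point $x'\in\overline{\mathcal W_a}$ with $U(x')=U(x)$. By item 1, $x'$ is within $\varepsilon$ of $\Gamma$. Since $U$ is injective on $\Gamma\cap\overline{\mathcal W_a}$, compactness gives $|x-x'|\le\sqrt h$ for all such pairs once $\varepsilon$ is small. The other well is treated in the same way. The points of $\Gamma$ with $U<2h$ are within $C\sqrt h$ of an end-point of the curve.

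**Item 3.** For each $t$, the point $z\cos t+z'\sin t$ and its velocity are independent standard Gaussians. With an independent $\xi\sim\gamma_n$, this gives

$$\mathcal L(S)=\frac\pi2\,\mathbb E\big[\|DX(z)\,\xi\|\,\mathbf 1_{X(z)\in S}\big].$$

Replace $DX$ by $I(p)(J/\rho)(X)\,\mathbf e^\top$. Since $\mathbb E|\mathbf e\cdot\xi|=\sqrt{2/\pi}$, the result is $\sqrt{\pi/2}\,I(p)\int_S\|J\|\,dx$. By Cauchy–Schwarz and Eq. (13), the error is at most

$$\frac\pi2\sqrt{\mathcal D(X)\,\mu(U\ge h+\varepsilon)}\le e^{-\varepsilon\beta/2+o(\beta)}.\qquad\square$$
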